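\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\osc}{\operatorname{osc}}

\title{\LARGE \bf Self-Appraisals in Social Networks Converge\\ for Arbitrary Continuous Response Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed self-appraisal model of Chen, Liu, Belabbas, Xu and Ba\c sar, an agent with self-appraisal $x$ passes importance to her neighbors at rate $x(1-x)$. We show that convergence does not depend on this choice. Let each agent have her own response function, assumed only to be continuous, nonnegative and zero at zero. Then, on every digraph in which each agent has an outgoing neighbor, and under any constant delays, every trajectory converges to a single equilibrium point. This follows from a general theorem: the bounded solutions of an irreducible, cooperative, mass-conserving system still converge if each coordinate enters the vector field through an arbitrary continuous function. The same method proves convergence of the DeGroot-Friedkin model on strongly connected networks, with discussions of any lengths, when each self-weight is a continuous nondecreasing function of the self-appraisal that maps $(0,1)$ into itself. For strongly connected networks without delays we also characterize the asymptotically stable equilibria. A single point of discontinuity in the response can destroy convergence.
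\end{abstract}

\section{Introduction}

Members of a group revise their opinions by listening to one another. They also revise their estimates of their own importance by observing how much they are listened to. The second process is known as reflected appraisal~\cite{friedkin}. This paper asks whether it settles down when the members react to their standing in different and arbitrary ways.

The DeGroot-Friedkin model~\cite{jia} couples reflected appraisal with the averaging process of~\cite{degroot}, and updates the self-appraisals after a consensus has been reached. A version with truncated discussions was proposed in~\cite{xu}, and its one-step case was analyzed in~\cite{jfb}. Chen, Liu, Belabbas, Xu and Ba\c sar~\cite{chen} introduced a distributed model in continuous time. They proved that, on a rooted digraph with no weight above $1/2$, all trajectories other than the vertices of the simplex approach one equilibrium point. Time-varying weights are treated in~\cite{ye18,xia}.

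In all of these works, the weight that an agent puts on her own opinion equals her self-appraisal. This leads to the response function $g(x)=x(1-x)$, on which the convergence proofs rely. For example, the bound $1/2$ in~\cite{chen} drives the trajectory into the region where $g$ is increasing, and there the model can be rewritten as a consensus process. The authors of~\cite{chen} point out that the product form is one choice among many. They propose the class of systems in which each agent has an arbitrary nonnegative response $g_i$, but do not analyze it. In discrete time, Ye and Anderson~\cite{yeanderson} allowed for individual behaviors such as humility and arrogance (see also~\cite{survey}). They proved convergence for certain behavioral types, and observed in simulations that other types produce several attractive equilibria. To our knowledge, convergence for general responses has not been established in either setting.

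Results from neighboring fields cover special cases. Mass-conserving systems that are \emph{monotone} have a classical convergence theory~\cite{maeda,mier,banaji}, which extends to transport delays~\cite{gyori}. For non-monotone nonlinearities we know of two theorems of comparable generality. Cooke and Yorke~\cite{cooke} treated a single equation with a delay and a $C^1$ nonlinearity. Pego~\cite{pego} treated the gradient system $\dot x_i=-g(x_i)+\sum_j\nu_jg(x_j)$, with $\nu$ a positive probability vector, which corresponds to all-to-all coupling. Park and Pego~\cite{park} recently repaired and simplified that proof, for $g$ locally Lipschitz and piecewise $C^1$, using Sard's theorem and a \L ojasiewicz-type inequality. They also showed that convergence fails for infinitely many agents. The difficulty is that the equilibria may form continua. A Lyapunov function then does not prevent a trajectory from drifting forever, even in a smooth planar gradient system~\cite{palis}.

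We prove in this paper that every trajectory of every system with continuous responses in the class proposed in~\cite{chen} converges. The digraph need not be rooted, the weights are not bounded by $1/2$, and the links may have constant delays (Theorem~\ref{MAIN}). We deduce this from a theorem on nonlinear cooperative couplings (Theorem~\ref{GEN}), which contains the convergence of bounded solutions in~\cite{cooke}, \cite{pego} and \cite[Theorem~1]{park}, and needs no differentiability. We then prove convergence of the DeGroot-Friedkin model with general nondecreasing behaviors, on strongly connected networks and at every timescale (Theorem~\ref{DISC}). Finally, we describe the stable limits (Theorem~\ref{SEL}).

The proofs use functions of the form $\sum_i\int^{x_i}\theta(g_i(r))\,dr$ with $\theta$ monotone. These are known from the theory of phase transitions~\cite{andrews,novick,plotnikov}. The new ingredient is a no-return principle. If $\theta$ vanishes above a threshold, then the function is exactly constant on each box in which all responses exceed the threshold. A trajectory that visits such a box twice has therefore dissipated nothing in between, and we show that no response can then have dropped below the threshold.

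The paper is organized as follows. Section~II describes the models and states the results. Sections~III--V prove convergence. Section~VI treats stability and gives examples that delimit the assumptions. Section~VII concludes, and one technical proof is given in the Appendix.

\section{The Self-Appraisal Models and Main Results}

\subsection{Background and notations}

Let $G=(V,E)$ be a digraph without self loops, with $V=\{1,\ldots,n\}$. As in~\cite{chen}, $V_i^+$ and $V_i^-$ are the sets of incoming and outgoing neighbors of $i$, and $\Sp[V]$ is the unit simplex in $\R^n$. Each edge $i\to j$ has a weight $c_{ij}>0$, and $c_{ij}=0$ otherwise. We assume that $C=(c_{ij})$ is row-stochastic, so every vertex has an outgoing neighbor.

A {\bf root class} is a strongly connected component with no edge leaving it. An agent that belongs to no root class is a {\bf non-root} agent. On a root class $K$, the {\bf centralities} $v_i>0$ are the unique solution of
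$$
v_i=\sum_{j\in K}c_{ji}v_j,\qquad \sum_{i\in K}v_i=1 .
$$
A {\bf box} is a product of intervals. We write $\one$ for the vector of all ones, $[r]^+:=\max\{r,0\}$, and $\osc(y):=\max_iy_i-\min_iy_i$.

\subsection{The self-appraisal models}

We consider the system
\begin{equation}\label{MODEL}
\dot x_i(t)=-g_i(x_i(t))+\sum_{j\in V_i^+}c_{ji}\,g_j(x_j(t-\tau_{ji})).
\end{equation}
Here $x_i$ is the self-appraisal of agent~$i$, and $c_{ji}g_j(x_j)$ is her importance to agent~$j$, of which she learns after a delay $\tau_{ji}$. We call $g_i$ the {\bf response} of agent~$i$. An agent who gives her own opinion the weight $\phi_i(x_i)$ has the response
\begin{equation}\label{eq:gphi}
g_i(r)=(1-\phi_i(r))\,r .
\end{equation}
The model of~\cite{chen} is the case $\phi_i(r)=r$, $\tau_{ji}=0$.

\begin{Assumption}\label{A1}
Each $g_i:[0,\infty)\to[0,\infty)$ is continuous, with $g_i(0)=0$. The delays are constants in $[0,\tau]$.
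\end{Assumption}

The class proposed in~\cite[Section~II-C]{chen} has no delays and has $g_i(0)=g_i(1)=0$. Its continuous members satisfy Assumption~\ref{A1} once $g_i$ is extended by zero beyond~$1$.

We will derive our result on~\eqref{MODEL} from one on the more general system
\begin{align}
\dot x_i(t)={}&F_i(y(t))+u_i(t)\nonumber\\
&+\sum_{j\in V}\big(f_{ji}(y_j(t-\tau_{ji}))-f_{ij}(y_i(t))\big),\label{GENERAL}
\end{align}
where $y_i(t):=g_i(x_i(t))$. The map $F$ describes instantaneous exchanges, $f_{ij}$ is a delayed flow from $i$ to $j$ (we allow $i=j$), and $u_i$ is an input. Set
$$
\bar F_i(y):=F_i(y)+\sum_{j\in V}\big(f_{ji}(y_j)-f_{ij}(y_i)\big).
$$

\begin{Assumption}\label{A2}
There are closed intervals $Y_i\subseteq\R$ such that $g_i:\R\to Y_i$, $F:\prod_iY_i\to\R^n$ and $f_{ij}:Y_i\to\R$ are continuous. The delays are constants in $[0,\tau]$. Moreover:
\begin{enumerate}
\item $\sum_iF_i\equiv0$, each $F_i$ is nondecreasing in $y_j$ for $j\ne i$, and each $f_{ij}$ is nondecreasing.
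\item There is a strongly connected digraph on $V$ such that $\bar F_i$ is strictly increasing in $y_j$ for each of its edges $j\to i$.
\item Each $u_i$ is continuous, nonnegative and integrable on $[0,\infty)$.
\end{enumerate}
\end{Assumption}

A solution of~\eqref{MODEL} or~\eqref{GENERAL} is continuous from time $-\tau$ on, and satisfies the equation from time $0$ on. Solutions need not be unique, and our statements hold for all of them.

In discrete time, let $\Phi(x):=\diag(\phi_1(x_1),\ldots,\phi_n(x_n))$ and $W(x):=\Phi(x)+(I-\Phi(x))C$. If the discussion in round $s$ lasts $T_s$ steps, the self-appraisals are updated by
\begin{equation}\label{DF}
x(s+1)=\big(W(x(s))^\top\big)^{T_s}x(s).
\end{equation}

\begin{Assumption}\label{A3}
The digraph $G$ is strongly connected. Each $\phi_i:[0,1]\to[0,1]$ is continuous and nondecreasing, with $0<\phi_i(r)<1$ for $0<r<1$. The lengths $T_s\in\{1,2,\ldots\}\cup\{\infty\}$ are arbitrary.
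\end{Assumption}

For $x\in\Sp[V]$, the matrix $W(x)$ is either primitive or has a single absorbing state that is reachable from all others. Its powers thus converge to a rank-one matrix, which defines the case $T_s=\infty$. With $T_s\equiv\infty$, \eqref{DF} is the model of~\cite{yeanderson}. With $\phi_i(r)=r$, it includes the models of~\cite{jia,xu,jfb}. The response~\eqref{eq:gphi} can have any number of peaks under Assumption~\ref{A3}.

\subsection{The main results}

\begin{theorem}\label{MAIN}
Under Assumption~\ref{A1}, every solution of~\eqref{MODEL} with nonnegative initial data has the following properties:
\begin{enumerate}
\item It stays nonnegative and bounded, and extends to all $t\ge0$. Without delays, $\Sp[V]$ is positive invariant.
\item It converges to a single equilibrium point $x^*$.
\item We have $g_i(x_i^*)=0$ for each non-root agent, and $g_i(x_i^*)/v_i$ is constant on each root class.
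\end{enumerate}
\end{theorem}

\begin{theorem}\label{GEN}
Under Assumption~\ref{A2}, every bounded solution of~\eqref{GENERAL} on $[-\tau,\infty)$ converges to a point $x^*$, and $\bar F(g_1(x_1^*),\ldots,g_n(x_n^*))=0$.
\end{theorem}

\begin{Remark}
Take $u=0$. With $g_i$ the identity and $f_{ij}=0$, Theorem~\ref{GEN} is the convergence theorem for cooperative systems~\cite{mier} in the case of the first integral $\sum_ix_i$. With $n=1$, $F=0$ and $f_{11}$ the identity, it gives the convergence of bounded solutions in~\cite{cooke}. The system of~\cite{pego,park}, written in the variables $\nu_ix_i$, is the case $f_{ij}=0$, $F_i(y)=\nu_i(\sum_j\nu_jy_j-y_i)$. In general, \eqref{GENERAL} is not a monotone system, and no gradient structure is assumed.
\end{Remark}

\begin{theorem}\label{DISC}
Under Assumption~\ref{A3}, every trajectory of~\eqref{DF} in $\Sp[V]$ converges to a single point $x^*$. With $g_i$ as in~\eqref{eq:gphi}, the ratio $g_i(x_i^*)/v_i$ does not depend on~$i$.
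\end{theorem}

The limit may depend on the initial condition. The next theorem shows that its asymptotic stability depends on the network only through the centralities, and does not depend on the timescale. For $G$ strongly connected, define
$$
U(x):=\sum_{i\in V}\frac1{v_i}\int_0^{x_i}g_i(r)\,dr,\qquad x\in\Sp[V].
$$

\begin{theorem}\label{SEL}
Let $G$ be strongly connected. Consider on $\Sp[V]$ either~\eqref{MODEL} without delays under Assumption~\ref{A1}, or~\eqref{DF} under Assumption~\ref{A3}.
\begin{enumerate}
\item An equilibrium point is asymptotically stable if and only if it is isolated and is a strict local minimizer of $U$.
\item For~\eqref{MODEL} with $C^1$ responses, and for almost every initial condition, the limit $x^*$ satisfies
\begin{equation}\label{eq:second}
\sum_{i\in V}\frac{g_i'(x_i^*)}{v_i}\,\eta_i^2\ge0,\qquad\forall\,\eta\perp\one .
\end{equation}
In particular, at most one agent has $g_i'(x_i^*)<0$.
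\end{enumerate}
\end{theorem}

In Section~III, we dispose of the non-root agents, put all responses on a common scale of \emph{levels}, and construct a family of monotone functionals. Section~IV proves the no-return principle. In Section~V, we show that the levels converge, and that an agent can travel only a finite distance while staying at one level. These two facts yield Theorems~\ref{MAIN}--\ref{DISC}.

\section{Basic Properties of the Self-Appraisal Model}

\subsection{Conservation and non-root agents}

\begin{pro}\label{pro:basic}
Part~1 of Theorem~\ref{MAIN} holds. Moreover, for each non-root agent~$i$, the function $g_i(x_i(t))$ is integrable on $[0,\infty)$, and $x_i(t)$ converges to a zero of $g_i$.
\end{pro}

\begin{proof}
Extend $g_i$ by zero to the negative axis. Then $\dot x_i\ge0$ whenever $x_i\le0$, so the solution stays nonnegative. Since $C$ is row-stochastic, the quantity
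$$
m_0:=\sum_ix_i(t)+\sum_{j,i}c_{ji}\int_{t-\tau_{ji}}^tg_j(x_j(t'))\,dt'
$$
has zero derivative. Hence $0\le x_i(t)\le m_0$ for $t\ge 0$, and part~1 follows.

Let $N$ be the set of non-root agents, and let $\Gamma_i(t):=\int_0^tg_i(x_i(t'))\,dt'$. All incoming neighbors of an agent in $N$ lie in $N$. Integrating~\eqref{MODEL} thus gives
$$
\Gamma_i(t)\le m_0+\sum_{j\in N}c_{ji}\Gamma_j(t),\qquad\forall i\in N .
$$
The submatrix $C_N$ has spectral radius less than one, because every vertex has a path to a root class. So $(I-C_N^\top)^{-1}$ exists and is nonnegative, and $\Gamma_i$ is bounded for $i\in N$. By~\eqref{MODEL}, $\dot x_i$ is integrable. Thus $x_i(t)$ converges, and $g_i$ vanishes at the limit because $\Gamma_i$ is bounded.
\end{proof}

\subsection{Levels}

From here until the end of Subsection~\ref{ssec:travel}, we fix a bounded solution of~\eqref{GENERAL} under Assumption~\ref{A2}.

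\begin{pro}\label{pro:levels}
The same $x(t)$ solves a system of the form~\eqref{GENERAL} that has the same inputs and delays, satisfies Assumption~\ref{A2} with $Y_i=\R$, and has the property
\begin{equation}\label{eq:diag}
\bar F(y)=0\quad\mbox{if and only if}\quad y_1=\cdots=y_n .
\end{equation}
\end{pro}

The proof is in the Appendix. For~\eqref{MODEL} on a strongly connected digraph, it suffices to replace $g_i$ by $g_i/v_i$. We now work with the new system. We keep the symbols $F$ and $f_{ij}$, denote the new responses by $h_i$, and call $y_i=h_i(x_i)$ the {\bf level} of agent~$i$.

For $y\in\R^n$ and $z=(z_{ji})\in\R^{n\times n}$, let
$$
R_i(y,z):=F_i(y)+\sum_j\big(f_{ji}(z_{ji})-f_{ij}(y_i)\big).
$$
With $z_{ji}(t):=y_j(t-\tau_{ji})$, the system reads
\begin{equation}\label{eq:R}
\dot x_i(t)=R_i(y(t),z(t))+u_i(t).
\end{equation}

\subsection{A family of monotone functionals}

For $k\in\R$, define
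\begin{align*}
q_{ji}(k,r)&:=[f_{ji}(k)-f_{ji}(r)]^+,\\
P(k,y,z)&:=\sum_{j,i}\big(q_{ji}(k,y_j)-q_{ji}(k,z_{ji})\big).
\end{align*}

\begin{Definition}[Cut]
A set $A\subseteq V$ is a {\bf $k$-cut} at $y$ if $y_i\le k$ for all $i\in A$ and $y_i\ge k$ for all $i\notin A$.
\end{Definition}

The next lemma says that, up to the term $P$ that accounts for the delays, the agents below a given level can only gain from those above it.

\begin{lem}\label{lem:cut}
If $A$ is a $k$-cut at $y$, then for all $z$,
$$
\sum_{i\in A}R_i(y,z)\ge P(k,y,z).
$$
\end{lem}

\begin{proof}
Subtracting $\bar F_i(k\one)=0$ from each term, we obtain
\begin{align*}
\sum_{i\in A}R_i={}&\sum_{i\in A}\big(F_i(y)-F_i(k\one)\big)\\
&+\sum_{i\in A}\sum_j\big(f_{ij}(k)-f_{ij}(y_i)\big)\\
&+\sum_{i\in A}\sum_j\big(f_{ji}(z_{ji})-f_{ji}(k)\big).
\end{align*}
Since $A$ is a $k$-cut, the second sum equals $\sum_{i,j}q_{ij}(k,y_i)$. The third is at least $-\sum_{j,i}q_{ji}(k,z_{ji})$. It remains to show that the first is nonnegative. Let $y'_i:=\min\{y_i,k\}$. By monotonicity, $F_i(y)\ge F_i(y')$ for $i\in A$, and $F_i(y')\le F_i(k\one)$ for $i\notin A$. As the components of $F$ sum to zero,
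\begin{align*}
\sum_{i\in A}F_i(y)&\ge\sum_{i\in A}F_i(y')=-\sum_{i\notin A}F_i(y')\\
&\ge-\sum_{i\notin A}F_i(k\one)=\sum_{i\in A}F_i(k\one).\qedhere
\end{align*}
\end{proof}

We define the dissipation rates at level $k$ by
\begin{align*}
D^-(k,y,z)&:=\sum_{i:\,y_i<k}R_i(y,z)-P(k,y,z),\\
D^+(k,y,z)&:=\sum_{i:\,y_i\le k}R_i(y,z)-P(k,y,z).
\end{align*}
Both are nonnegative by Lemma~\ref{lem:cut}. For fixed $(y,z)$, the function $D^-$ is piecewise continuous in $k$. Its left limit at $k$ is $D^-(k,y,z)$, and its right limit is $D^+(k,y,z)$.

For $a<b$, let $\theta_{a,b}(r)$ be the length of $[a,b]\cap(r,\infty)$. This function is continuous and nonincreasing, is at most $b-a$, and is positive exactly for $r<b$. Set
\begin{align*}
D_{a,b}(y,z)&:=\int_a^bD^-(k,y,z)\,dk\\
&\phantom{:}=\sum_i\theta_{a,b}(y_i)R_i(y,z)-\int_a^bP(k,y,z)\,dk .
\end{align*}
The second expression shows that $D_{a,b}$ is continuous in $(y,z)$.

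\begin{cor}\label{cor:speed}
If $y_i=k$, then
\begin{equation}\label{eq:speed}
-D^-(k,y,z)\le R_i(y,z)\le D^+(k,y,z).
\end{equation}
Consequently, if $D_{a,b}(y,z)=0$ and $a<y_i<b$, then $R_i(y,z)=0$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:cut} to the $k$-cuts $\{j\mid y_j<k\}\cup\{i\}$ and $\{j\mid y_j\le k\}-\{i\}$. This gives~\eqref{eq:speed}. If $D_{a,b}(y,z)=0$, then $D^-$ vanishes for almost all $k\in(a,b)$. So both of its one-sided limits at $k=y_i$ are zero.
\end{proof}

Fix $\rho>\sup_{i,t}|y_i(t)|$, and abbreviate $D_{a,b}(y(t),z(t))$ to $D_{a,b}(t)$. Define
\begin{align*}
L_{a,b}(t):={}&\sum_i\int_0^{x_i(t)}\theta_{a,b}(h_i(r))\,dr\\
&-\sum_{j,i}\int_{t-\tau_{ji}}^t\int_a^bq_{ji}(k,y_j(t'))\,dk\,dt' .
\end{align*}

\begin{pro}\label{pro:L}
For $a<b$ and $t\ge0$,
\begin{equation}\label{eq:Ldot}
\dot L_{a,b}(t)=D_{a,b}(t)+\sum_i\theta_{a,b}(y_i(t))\,u_i(t)\ge0 .
\end{equation}
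Moreover, there is a constant $M$ such that
\begin{equation}\label{eq:budget}
\int_0^\infty D_{a,b}(t)\,dt\le M(b-a)
\end{equation}
whenever $-\rho\le a<b\le\rho$.
\end{pro}

\begin{proof}
All integrands are continuous, so $L_{a,b}$ is $C^1$. Its derivative is $\sum_i\theta_{a,b}(y_i)\dot x_i-\int_a^bP\,dk$, and~\eqref{eq:R} gives~\eqref{eq:Ldot}. For $[a,b]\subseteq[-\rho,\rho]$, we have
$$
\frac{|L_{a,b}(t)|}{b-a}\le\sum_i|x_i(t)|+\tau\sum_{j,i}\big(f_{ji}(\rho)-f_{ji}(-\rho)\big).
$$
Let $M$ be twice the supremum of the right hand side, and integrate~\eqref{eq:Ldot}.
\end{proof}

\section{Trajectories Do Not Return}

In this section, we show that a trajectory cannot start in a box of high levels, drop to a lower level, and then return to the same box.

\begin{pro}\label{pro:noreturn}
Let $B$ be a box such that $h_i(x_i)\ge k$ for all $x\in B$ and all $i\in V$. Let $0\le t_0<t_1$, and suppose that $x(t)\in B$ for all $t\in[t_0-\tau,t_0]\cup[t_1-\tau,t_1]$. Then
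$$
y_i(t)\ge k,\qquad\forall t\in[t_0,t_1]\mbox{ and }\forall i\in V .
$$
\end{pro}

\begin{proof}
We may assume that $k>-\rho$. Consider $L_{-\rho,k}$. Its delay terms vanish at $t_0$ and at $t_1$, because $q_{ji}(k',r)=0$ for $k'\le k\le r$. Since $B$ is a box, $h_i\ge k$ on the whole interval between $x_i(t_0)$ and $x_i(t_1)$, so $\theta_{-\rho,k}\circ h_i$ vanishes there. Hence
$$
L_{-\rho,k}(t_0)=L_{-\rho,k}(t_1).
$$
The terms on the right hand side of~\eqref{eq:Ldot} are continuous and nonnegative, so they all vanish on $[t_0,t_1]$. At any such time with $y_i(t)<k$, we therefore have $u_i(t)=0$ and, by Corollary~\ref{cor:speed}, $R_i(y(t),z(t))=0$. Thus $\dot x_i(t)=0$ whenever $y_i(t)<k$.

Suppose that $y_i(t')<k$ for some $t'\in[t_0,t_1]$. Let $t''\in[t_0,t')$ be the last earlier time at which $y_i\ge k$. Then $x_i$ is constant on $[t'',t']$. So $y_i(t')=y_i(t'')\ge k$, which is a contradiction.
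\end{proof}

\begin{Remark}
Suppose that there are no delays, and that each set $\{r\mid h_i(r)\ge k\}$ is a union of $n_i$ intervals. Then the times at which $\min_iy_i(t)\ge k$ form at most $\prod_in_i$ intervals. In particular, if all responses have a single peak, then the lowest level never rises again after it has fallen.
\end{Remark}

\section{The Global Convergence of\\ The Self-Appraisal Models}

Subsections~\ref{ssec:levels} and~\ref{ssec:travel} establish the two remaining facts about the fixed solution of~\eqref{GENERAL}. We combine them in Subsection~\ref{ssec:proof}, and treat discrete time in Subsection~\ref{ssec:disc}.

\subsection{Convergence of the levels}\label{ssec:levels}

\begin{pro}\label{pro:mu}
There is a number $\mu$ such that $y_i(t)\to\mu$ for all $i\in V$.
\end{pro}

We first show that the motion slows down and that the levels approach one another.

\begin{lem}\label{lem:slow}
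As $t\to\infty$, we have $R(y(t),z(t))\to0$, $\osc(y(t))\to0$, and
\begin{equation}\label{eq:slow}
\sup_{0\le r\le\tau}\|x(t)-x(t-r)\|\to0 .
\end{equation}
\end{lem}

\begin{proof}
In~\eqref{eq:R}, the term $R_i$ is bounded and $u_i$ is integrable. So $x(t)$ is uniformly continuous, and hence so are $y(t)$, $z(t)$ and $D_{-\rho,\rho}(t)$. By~\eqref{eq:budget} and Barbalat's lemma, $D_{-\rho,\rho}(t)\to0$.

Let $(\hat y,\hat z)$ be any limit point of $(y(t),z(t))$. Then $D_{-\rho,\rho}(\hat y,\hat z)=0$ and $|\hat y_i|<\rho$, so $R(\hat y,\hat z)=0$ by Corollary~\ref{cor:speed}. Thus $R(y(t),z(t))\to0$. Together with the integrability of $u$, this gives~\eqref{eq:slow}. It follows that $\hat z_{ji}=\hat y_j$, and so $\bar F(\hat y)=R(\hat y,\hat z)=0$. By~\eqref{eq:diag}, $\osc(\hat y)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:mu}]
Let $\mu:=\limsup_{t\to\infty}\min_iy_i(t)$. Choose times $t_m\to\infty$ such that $x(t_m)$ converges to a point $\hat x$ with $\min_ih_i(\hat x_i)=\mu$. Fix $k<\mu$. Since the $h_i$ are continuous, there is an open box $B$ around $\hat x$ on which all levels are at least $k$. By~\eqref{eq:slow}, the trajectory lies in $B$ throughout $[t_m-\tau,t_m]$ for all large $m$. Proposition~\ref{pro:noreturn} then shows that $\min_iy_i(t)\ge k$ for all large $t$. As $k<\mu$ was arbitrary, $\min_iy_i(t)\to\mu$. The result follows because $\osc(y(t))\to0$.
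\end{proof}

\subsection{Motion within a level}\label{ssec:travel}

A response may be constant on an interval, so convergence of the levels does not yet imply convergence of the state.

\begin{pro}\label{pro:travel}
For every $k\in(-\rho,\rho)$ and every $i\in V$,
$$
\int_{\{t\ge0\,\mid\,y_i(t)=k\}}|\dot x_i(t)|\,dt\le2M+\int_0^\infty u_i(t)\,dt .
$$
\end{pro}

\begin{proof}
Fix $t$ and let $\epsilon\downarrow0$. Then $D_{k-\epsilon,k}(t)/\epsilon$ tends to $D^-(k,y(t),z(t))$, and $D_{k,k+\epsilon}(t)/\epsilon$ tends to $D^+(k,y(t),z(t))$. By~\eqref{eq:budget} and Fatou's lemma, each of these two limits has integral at most $M$ over $[0,\infty)$. When $y_i(t)=k$, \eqref{eq:R} and~\eqref{eq:speed} give $|\dot x_i|\le D^-+D^++u_i$.
\end{proof}

\subsection{Proofs of Theorems~\ref{MAIN} and~\ref{GEN}}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{GEN}]
Suppose that, for some $i$,
$$
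a:=\liminf_{t\to\infty}x_i(t)<\limsup_{t\to\infty}x_i(t)=:b .
$$
Each value in $(a,b)$ is attained at arbitrarily large times. By Proposition~\ref{pro:mu}, $h_i\equiv\mu$ on $(a,b)$. But $x_i$ traverses the middle third of $(a,b)$ infinitely often, which contradicts Proposition~\ref{pro:travel} with $k=\mu$. So $x(t)$ converges to a point $x^*$.

By Lemma~\ref{lem:slow}, $\dot x(t)-u(t)\to0$. In the original system~\eqref{GENERAL}, the same difference tends to $\bar F(g_1(x_1^*),\ldots,g_n(x_n^*))$, which is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}]
Proposition~\ref{pro:basic} gives part~1 and the claims about the set $N$ of non-root agents. The agents of a root class $K$ obey~\eqref{GENERAL} with $F=0$, $f_{ij}(r)=c_{ij}r$, and
$$
u_i(t)=\sum_{j\in N}c_{ji}\,g_j(x_j(t-\tau_{ji})).
$$
These inputs are continuous and nonnegative, and they are integrable by Proposition~\ref{pro:basic}. So Assumption~\ref{A2} holds on $K$. By Theorem~\ref{GEN}, $x_i(t)$ converges for all $i\in K$, and $g_i(x_i^*)=\sum_{j\in K}c_{ji}g_j(x_j^*)$. Hence $(g_i(x_i^*))_{i\in K}$ is a multiple of the centrality vector of $K$, and $x^*$ is an equilibrium point of~\eqref{MODEL}.
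\end{proof}

\subsection{Convergence in discrete time}\label{ssec:disc}

We now work under Assumption~\ref{A3}. Let $h_i:=g_i/v_i$ with $g_i$ as in~\eqref{eq:gphi}, and let $y_i:=h_i(x_i)$. The matrix with entries $\tilde c_{ij}:=v_jc_{ji}/v_i$ is irreducible and row-stochastic, and $\sum_iv_i\tilde c_{ij}=v_j$. Write $\bar w_i:=\sum_j\tilde c_{ij}w_j$ for $w\in\R^n$. Expanding the square gives
\begin{equation}\label{eq:dirichlet}
-2\sum_iv_iw_i(\bar w_i-w_i)=\sum_{i,j}v_i\tilde c_{ij}(w_j-w_i)^2 .
\end{equation}

Consider one round of length $T$, leading from $x$ to $x'$. During the round the self-weights are frozen, so agent~$i$ acts with the linear level function
$$
\ell_i(r):=\beta_ir/v_i,\qquad\beta_i:=1-\phi_i(x_i)\in[0,1].
$$
Let $p^m:=(W(x)^\top)^mx$ and $w^m_i:=\ell_i(p_i^m)$. Then $p^0=x$, $p^T=x'$, $w^0=y$, and
\begin{align}
p_i^{m+1}&=p_i^m+v_i(\bar w_i^m-w_i^m),\label{eq:pstep}\\
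w_i^{m+1}&=(1-\beta_i)w_i^m+\beta_i\bar w_i^m .\nonumber
\end{align}
For $T=\infty$, the vectors $p^T$ and $w^T$ are the limits. The second equation shows that
\begin{equation}\label{eq:range}
\min_jy_j\le\ell_i(x_i')\le\max_jy_j .
\end{equation}
Hence $\beta_i|x_i'-x_i|\le v_i\osc(y)$. All agents but at most one have $x_i\le1/2$, and for them $\beta_i\ge\beta_0:=\min_j(1-\phi_j(1/2))>0$. Since $\sum_i(x_i'-x_i)=0$, we obtain
\begin{equation}\label{eq:stepsize}
\|x'-x\|_1\le2\osc(y)/\beta_0 .
\end{equation}

For a continuous nonincreasing function $\theta$, define
\begin{align*}
H_\theta(x)&:=\sum_i\int_0^{x_i}\theta(h_i(r))\,dr,\\
\Delta_i&:=\int_{x_i}^{x_i'}\big(\theta(h_i(r))-\theta(\ell_i(r))\big)\,dr .
\end{align*}
The next lemma compares $H_\theta$ with its frozen version, in the manner of the concave-convex procedure~\cite{yuille}. A variational view of the original DeGroot-Friedkin map was given in~\cite{halder}.

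\begin{lem}\label{lem:round}
Each $\Delta_i$ is nonnegative, and
\begin{equation}\label{eq:Hinc}
H_\theta(x')-H_\theta(x)\ge\sum_i\Delta_i .
\end{equation}
Moreover, $U(x)-U(x')\ge\mathcal E(x)$, where
$$
\mathcal E(x):=\frac12\sum_{i,j}v_i\,\phi_i(x_i)\,\tilde c_{ij}(y_j-y_i)^2,
$$
and $\mathcal E(x)=0$ if and only if $\osc(y)=0$.
\end{lem}

\begin{proof}
Since $\phi_i$ is nondecreasing, $h_i\le\ell_i$ to the right of $x_i$ and $h_i\ge\ell_i$ to the left of $x_i$. So $\Delta_i\ge0$. Next,
$$
H_\theta(x')-H_\theta(x)=\sum_i\Delta_i+\sum_{0\le m<T}J_m,
$$
where $J_m:=\sum_i\int_{p_i^m}^{p_i^{m+1}}\theta(\ell_i(r))\,dr$. Write $w=w^m$, and let $\Theta$ be a primitive of $\theta$, which is concave. By~\eqref{eq:pstep} and a change of variables,
\begin{align*}
J_m&=\sum_iv_i\int_{w_i}^{\bar w_i}\theta\big(w_i+\beta_i(\sigma-w_i)\big)\,d\sigma\\
&\ge\sum_iv_i\big(\Theta(\bar w_i)-\Theta(w_i)\big)\ge0 .
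\end{align*}
The first inequality holds because the argument of $\theta$ lies between $w_i$ and $\sigma$. The second follows from Jensen's inequality and $\sum_iv_i\tilde c_{ij}=v_j$. This proves~\eqref{eq:Hinc}.

For $\theta(\sigma)=-\sigma$, we have $H_\theta=-U$, and~\eqref{eq:dirichlet} gives
$$
J_0=\frac12\sum_iv_i\Big(\sum_j\tilde c_{ij}(y_j-y_i)^2-\beta_i(\bar y_i-y_i)^2\Big).
$$
This is at least $\mathcal E(x)$, again by Jensen's inequality.

Finally, suppose that $\mathcal E(x)=0$. If $\max_jy_j=0$, then all levels are zero. Otherwise, any $i$ that attains the maximum has $x_i>0$, and so $\phi_i(x_i)>0$. Then every $j$ with $\tilde c_{ij}>0$ attains the maximum too, and $\osc(y)=0$ by irreducibility. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{DISC}]
By Lemma~\ref{lem:round}, $\sum_s\mathcal E(x(s))<\infty$. Since $\mathcal E$ is continuous on a compact set, $\osc(y(s))\to0$. By~\eqref{eq:stepsize}, $x(s+1)-x(s)\to0$.

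We next prove the no-return principle. Suppose that all levels are at least $k$ on a box $B\subseteq[0,1]^n$, and that $x(s_0),x(s_1)\in B$ with $s_0<s_1$. For $\theta(\sigma)=[k-\sigma]^+$, we have $H_\theta(x(s_0))=H_\theta(x(s_1))$. By Lemma~\ref{lem:round}, all $\Delta_i$ vanish in every round in between. Consider such a round that starts with all levels at least $k$. By~\eqref{eq:range}, $\ell_i\ge k$ between $x_i$ and $x_i'$, and so
$$
0=\Delta_i=\int_{x_i}^{x_i'}[k-h_i(r)]^+\,dr .
$$
It follows that $h_i(x_i')\ge k$. By induction, all levels are at least $k$ for $s_0\le s\le s_1$. As in the proof of Proposition~\ref{pro:mu}, all levels therefore converge to a common limit $\mu$.

Now suppose that $a:=\liminf_sx_i(s)<\limsup_sx_i(s)=:b$. Since the steps tend to zero, every point of $[a,b]$ is a limit point of $x_i(s)$. Thus $h_i\equiv\mu$ on $[a,b]$, and $\mu>0$ because $h_i>0$ on $(0,1)$. Call a round \emph{flat} if $x_i,x_i'\in[a,b]$. In a flat round, $\ell_i(x_i)=\mu$, so $\ell_i(r)-\mu$ has the sign of $r-x_i$. For $\theta(\sigma)=-\tanh((\sigma-\mu)/\epsilon)$, we then have
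$$
\Delta_i=\int_{x_i}^{x_i'}\tanh\frac{\ell_i(r)-\mu}{\epsilon}\,dr\to|x_i'-x_i|\quad\mbox{as }\epsilon\downarrow0 .
$$
Since $|H_\theta|\le1$ on $\Sp[V]$, the sum of $\Delta_i$ over all rounds is at most $2$ by~\eqref{eq:Hinc}. By Fatou's lemma, so is the sum of $|x_i'-x_i|$ over the flat rounds. But $x_i(s)$ crosses the middle third of $[a,b]$ infinitely often, with steps tending to zero, so this sum is infinite. The contradiction shows that $x(s)$ converges, and all levels of the limit equal $\mu$.
\end{proof}

\section{Stable Limits and Counterexamples}

\subsection{Proof of Theorem~\ref{SEL}}

Let $y_i=g_i(x_i)/v_i$. Without delays, \eqref{MODEL} reads $\dot x_i=v_i(\bar y_i-y_i)$, and~\eqref{eq:dirichlet} gives
$$
\dot U=-\frac12\sum_{i,j}v_i\tilde c_{ij}(y_j-y_i)^2 .
$$
For~\eqref{DF} we have Lemma~\ref{lem:round} and~\eqref{eq:stepsize}. In both models, the equilibria are thus the points with $\osc(y)=0$, and $U$ decreases strictly at all other points.

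{\it Part~1}. Let $x^*$ be asymptotically stable. Any other point $x$ near $x^*$ is attracted to $x^*$. So $x$ is not an equilibrium, and $U(x)>U(x^*)$.

Conversely, take an arbitrarily small closed ball around $x^*$ in $\Sp[V]$, of radius $r$, that contains no other equilibrium and on which $x^*$ is the only minimizer of $U$. Choose $r'\in(0,r)$. In discrete time, use~\eqref{eq:stepsize} to choose $r'$ so small that a round starting within distance $r'$ of $x^*$ ends within distance $r$. Let $U_0>U(x^*)$ be the minimum of $U$ over $r'\le\|x-x^*\|\le r$. The set of $x$ with $\|x-x^*\|<r'$ and $U(x)<U_0$ is then a positive invariant neighborhood of $x^*$. By Theorem~\ref{MAIN} or~\ref{DISC}, every trajectory in it converges to an equilibrium, which must be $x^*$.

{\it Part~2}. Extend each $g_i$ from $[0,1]$ to a compactly supported $C^1$ function on $\R$. The time-one map of~\eqref{MODEL} is then a $C^1$ diffeomorphism of the hyperplane $\sum_ix_i=1$.

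Let $x^*\in\Sp[V]$ be an equilibrium point that violates~\eqref{eq:second}, and let $\Lambda:=\diag(g_i'(x_i^*)/v_i)$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$. The symmetric operator $S:=\Pi\Lambda$ on $\one^\perp$ has a negative eigenvalue. Let $Q(\eta):=\langle\eta,S\eta\rangle$. The linearized system is $\dot\eta_i=v_i(\bar w_i-w_i)$ with $w=\Lambda\eta$. By~\eqref{eq:dirichlet} and irreducibility, there is a $\kappa>0$ such that
$$
\frac{d}{dt}Q(\eta)=-\sum_{i,j}v_i\tilde c_{ij}(w_j-w_i)^2\le-\kappa\|S\eta\|^2 .
$$
Also, $\|S\eta\|^2\ge-\kappa'Q(\eta)$, where $\kappa'$ is the smallest modulus of a negative eigenvalue of $S$. So $-Q$ grows exponentially once it is positive. The linearization on $\one^\perp$ therefore has an eigenvalue with positive real part.

We finish with a standard argument (see, for example,~\cite{panageas}). By the center-stable manifold theorem~\cite[Theorem~III.7]{shub}, $x^*$ has an open neighborhood in which the points whose forward iterates never leave it lie on an embedded $C^1$ disc of positive codimension. Countably many such neighborhoods cover all equilibria that violate~\eqref{eq:second}. A trajectory that converges to one of these equilibria eventually stays in one of the neighborhoods. Its initial condition thus lies in a countable union of diffeomorphic preimages of discs, which has measure zero. By Theorem~\ref{MAIN}, every other trajectory converges to a point that satisfies~\eqref{eq:second}. The last claim follows by taking $\eta$ to be the difference of two standard basis vectors. \hfill$\square$

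\subsection{The role of the assumptions}

We first show that continuity cannot be dropped at even one point. We also show that Theorem~\ref{MAIN} cannot be proved by bounding the length of the trajectory, as is done in the \L ojasiewicz method.

\begin{pro}\label{pro:sharp}
Consider~\eqref{MODEL} on the complete digraph with four vertices, with $c_{ij}=1/3$ and no delays. There are bounded responses $g$, common to all agents, positive on $(0,1)$ and zero at $0$ and $1$, of each of the following kinds:
\begin{enumerate}
\item $g$ is continuous except at $1/4$, and some smooth solution in $\Sp[V]$, no coordinate of which ever equals $1/4$, does not converge.
\item $g$ is continuous, and some solution in $\Sp[V]$ has infinite length.
\end{enumerate}
\end{pro}

\begin{proof}
Write $g=1+\frac34\gamma$, so that $\dot x_i=\frac14\sum_j\gamma(x_j)-\gamma(x_i)$. A curve in $\Sp[V]$ is a solution provided that, for some function $\lambda(t)$,
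\begin{equation}\label{eq:lambda}
\gamma(x_i(t))=\lambda(t)-\dot x_i(t),\qquad\forall i .
\end{equation}
Indeed, summing over $i$ identifies $\lambda$ with the mean of the $\gamma(x_j)$. We start time at $t=1$. Let $\psi$ be smooth, with $|\psi|\le1$, $|\dot\psi|\le1/t$ and $|\ddot\psi|<2/t^2$. With $\epsilon=1/100$, set $\lambda:=\epsilon(\psi-\ddot\psi)$ and
\begin{align*}
x_1&=\tfrac1{10}+\epsilon(\psi-\dot\psi),&x_3&=\tfrac14+\epsilon(\dot\psi+2/t),\\
x_2&=\tfrac25-\epsilon(\psi+\dot\psi),&x_4&=\tfrac14+\epsilon(\dot\psi-2/t).
\end{align*}
The coordinates sum to one. Define $\gamma(r):=r-\frac1{10}$ on $[0.08,0.12]$ and $\gamma(r):=\frac25-r$ on $[0.38,0.42]$. Then~\eqref{eq:lambda} holds for $i=1,2$.

The function $x_3$ decreases strictly to $1/4$, the function $x_4$ increases strictly to $1/4$, and both stay in $[0.22,0.28]$. We can therefore use~\eqref{eq:lambda} for $i=3,4$ to define $\gamma$ continuously on a punctured neighborhood of $1/4$. Set $\gamma(1/4):=0$. So far $|\gamma|<0.1$, so $g$ extends to $[0,1]$ with the required signs and with no discontinuity other than possibly $1/4$.

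For $\psi(t)=\sin(\log t)$, the coordinate $x_1$ does not converge, which proves part~1. The bounds on $\psi$ also hold for
$$
\psi(t)=\frac{\sin(\log t)}{\log t}=\int_0^1\cos(r\log t)\,dr .
$$
In this case $\lambda-\dot x_i\to0$, so $g$ is continuous at $1/4$. Since $\psi$ has infinite variation and $\dot\psi$ has finite variation, $x_1$ has infinite variation. This proves part~2.
\end{proof}

Three short examples concern the other assumptions.

{\it The inputs must have a sign}. Take two agents with $c_{12}=c_{21}=1$, $g(r)=r(1-r)$, no delays, and a common input $u$. Then $d:=x_1-x_2$ and $m:=x_1+x_2-1$ satisfy $\dot d=2md$ and $\dot m=2u$. With $\psi=\sin(\log t)$ and $\epsilon$ small, a solution is $m=\epsilon\dot\psi$, $d=\epsilon e^{2\epsilon\psi}$, for the integrable input $u=\epsilon\ddot\psi/2$. It does not converge.

{\it The coupling must be monotone}. Take three agents, with indices modulo~$3$. Let agent~$i$ pass importance to $i+1$ at rate $x_i$, and to $i-1$ at rate $2/3-x_i$. Then $\dot x_i=x_{i-1}-x_{i+1}$, which has periodic orbits around the center of the simplex.

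{\it In discrete time, $\phi_i$ must be nondecreasing}. Take two agents with $\phi_i(r)=1-r$. Both rows of $W(x)$ equal $(x_2,x_1)$, so every round of~\eqref{DF} interchanges $x_1$ and $x_2$.

\section{Conclusions}

We have shown that the convergence of self-appraisals is a consequence of conservation and of the monotone way in which importance is passed along. It does not depend on the shape of the responses. In continuous time, continuous responses suffice, on any digraph with row-stochastic weights and under any constant delays. In discrete time, on strongly connected digraphs, the behaviors of Assumption~\ref{A3} suffice for discussions of any lengths. The shape of the responses does affect how many equilibria there are and which of them are stable.

Our proofs give no rate of convergence. It would be useful to find conditions on the responses under which all trajectories have finite length. Another question is whether part~2 of Theorem~\ref{SEL} remains true with delays or in discrete time.

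\section*{Appendix}

We prove here Proposition~\ref{pro:levels}. That the equilibria of a cooperative system with a first integral lie on an ordered curve is a familiar fact~\cite{mier,banaji}. We need a version that assumes no smoothness and in which the curve covers every value of every coordinate.

\begin{proof}[Proof of Proposition~\ref{pro:levels}]
{\it Step 1: extension}. Choose compact intervals $Y_i'\subseteq Y_i$ that contain $g_i(x_i(t))$ for all $t\ge-\tau$. Let $\pi_i$ be the nearest-point projection of $\R$ onto $Y_i'$, let $\pi(y):=(\pi_i(y_i))_{i\in V}$, and let $d_i(r):=r-\pi_i(r)$. Replace $f_{ij}$ by $f_{ij}\circ\pi_i$, and replace $F_i(y)$ by
$$
F_i(\pi(y))+\sum_j\big(d_j(y_j)-d_i(y_i)\big).
$$
Nothing changes along the solution. The functions $\pi_j$ and $d_j$ are nondecreasing, and at least one of them increases strictly between any two points. So Assumption~\ref{A2} now holds with $Y_i=\R$. Moreover,
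$$
\bar F_i(y)=\sum_jy_j-ny_i+\omega_i(y),
$$
where $\omega$ is continuous and bounded, and $\sum_i\omega_i\equiv0$.

{\it Step 2: existence of zeros}. For each $k\in\R$, the map $y\mapsto k\one+\omega(y)/n$ has a fixed point $\zeta(k)$, by Brouwer's theorem. The entries of $\zeta(k)$ have mean $k$, and hence $\bar F(\zeta(k))=0$. Also, $\zeta(k)-k\one$ is bounded uniformly in $k$.

{\it Step 3: the zeros are strictly ordered}. Let $y\neq y'$ be zeros of $\bar F$, labeled so that $A:=\{i\mid y_i<y_i'\}$ is nonempty. Suppose that $A\ne V$, and let $y''$ be the entrywise minimum of $y$ and $y'$. By monotonicity, $\bar F_i(y'')\le\bar F_i(y)=0$ for $i\in A$, and $\bar F_i(y'')\le\bar F_i(y')=0$ for $i\notin A$. The digraph of Assumption~\ref{A2} has an edge $j\to i$ with $j\in A$ and $i\notin A$, and the inequality for this $i$ is strict. This contradicts $\sum_i\bar F_i\equiv0$. Hence $A=V$.

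It follows that $\zeta(k)$ is the only zero with mean $k$, and that each $\zeta_i$ is strictly increasing. Since
$$
\sum_i\big(\zeta_i(k')-\zeta_i(k)\big)=n(k'-k),
$$
each $\zeta_i$ is Lipschitz. Since $\zeta_i(k)-k$ is bounded, it is a homeomorphism of $\R$.

{\it Step 4: change of scale}. Set $h_i:=\zeta_i^{-1}\circ g_i$. Replace $F(y)$ by $F(\zeta_1(y_1),\ldots,\zeta_n(y_n))$, and $f_{ij}$ by $f_{ij}\circ\zeta_i$. The equation for $x(t)$ is unchanged, Assumption~\ref{A2} is preserved, and the zeros of the new $\bar F$ are exactly the multiples of $\one$.
\end{proof}

\end{document}
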